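\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Sp}{\mathbb{S}^{d-1}}
\newcommand{\F}{\mathcal F}
\newcommand{\E}{\mathcal E}
\newcommand{\ee}{\mathrm e}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\im}{\operatorname{Im}}

\title{The PCM quantization error outside a cone of small dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}
\parbox{11.5cm}{{\it Abstract}\quad
We study the limiting PCM error, with step $\delta$ and linear reconstruction, along sequences of unit-norm tight frames in $\R^d$, $d\ge3$. Zhou and Xu showed that for asymptotically equidistributed frames the order $\delta^{(d+1)/2}$ cannot be improved at any nonzero signal. In every dimension $d\ge3$ we construct one sequence of unit-norm tight frames whose limiting error is $O(\exp(-\delta^{-1}/\log^2\delta))$, as $\delta\to0$, at each fixed signal outside a cone of Hausdorff dimension at most three. Conversely, for every sequence, the signals at which this error is not $o(\delta^{(d+1)/2})$ form a cone of dimension at least two. If the improvement must be locally uniform outside the cone, the least possible dimension is exactly $\lfloor d/2\rfloor+1$. We also characterize the attainable rates by an integral test.}

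\vspace{0.3cm}
\parbox{11.5cm}{{\it Key words and phrases}\quad Unit-norm tight frames; PCM quantization error; Hausdorff dimension; Fourier transforms of singular measures}

\vspace{0.3cm}
\parbox{11.5cm}{{\it AMS Subject Classification 2020}\quad 42C15; 42B10; 28A78}
\end{center}

\section{Introduction}

The frame coefficients of a signal must be quantized before they can be stored, and the simplest method rounds each of them separately. Let $\F=\{e_j\}_{j=1}^N$ be a \emph{unit-norm tight frame} of $\R^d$. This means that $\|e_j\|=1$ for all $j$ and that $x=\frac dN\sum_j\ip{x,e_j}e_j$ for all $x\in\R^d$. Pulse Code Modulation (PCM) with step $\delta>0$, followed by linear reconstruction, produces
$$
\tilde x_\F=\frac dN\sum_{j=1}^NQ_\delta(\ip{x,e_j})e_j,\qquad
Q_\delta(t)=\delta\Big\lfloor\frac t\delta+\frac12\Big\rfloor .
$$
Its error in the Euclidean norm is $E_\delta(x,\F):=\|x-\tilde x_\F\|$.

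The White Noise Hypothesis predicts a mean square error of $d^2\delta^2/(12N)$; see \cite{GVT,JWW}. For a fixed step, however, part of the error survives as the frame grows. Given a sequence $(\F_m)$ of unit-norm tight frames, we measure this part by
$$
\E_\delta(x):=\limsup_{m\to\infty}E_\delta(x,\F_m).
$$
Throughout, $r:=\|x\|$. The sequence is \emph{asymptotically equidistributed} if the normalized counting measures of the $\F_m$ converge weakly to the uniform probability measure $\sigma$ on $\Sp$. In the next theorem the upper bound is due to Wang and Xu, and the lower bound to Zhou and Xu.

\begin{theorem}[\cite{WX,ZX}]\label{th:old}
Let $d\ge3$ and let $(\F_m)$ be asymptotically equidistributed unit-norm tight frames in $\R^d$. Then, for $x\ne0$,
$$
\E_\delta(x)\le C_d\,\frac{\delta^{(d+1)/2}}{r^{(d-1)/2}}.
$$
The reverse inequality holds with a smaller positive constant whenever $r/\delta$ is large and its fractional part lies in a certain interval depending on $d$.\footnote{The leading Bessel term in \cite{ZX} has phase $2\pi r/\delta-(d+1)\pi/4$. For $d\equiv0,3\pmod4$ the intervals printed there should therefore be translated by $1/4$. The proofs of our theorems do not use Theorem \ref{th:old}.}
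\end{theorem}

Wang and Xu conjectured that the order $\delta^{(d+1)/2}$ is sharp for all unit-norm tight frames, and proved this for $d=2$ by averaging over a circle of signals. Their averaging argument extends to every dimension (Remark \ref{re:mean}). A nonvanishing limiting error also occurs for the sub-Gaussian random frames of Melnykova and Y\i lmaz \cite{MY}. For Gaussian vectors it is very small, but those vectors do not have unit norm.

Unlike an averaged bound, the lower bound of Zhou and Xu applies to \emph{each individual signal}. We ask how much of it remains without equidistribution. It turns out that for $d\ge3$ it can fail, by an almost exponential factor, at almost every signal.

A \emph{cone} is a subset of $\R^d$ invariant under positive dilations, and $\dim$ denotes Hausdorff dimension. A \emph{weight} is a continuous, nondecreasing, unbounded function $\omega:[0,\infty)\to[0,\infty)$. We call it \emph{admissible} if
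$$
\int_1^\infty\frac{\omega(t)}{t^2}\,dt<\infty .
$$
We consider the following improvement of Theorem \ref{th:old}:
\begin{equation}\label{eq:goal}
\E_\delta(x)\le C\,\frac{\delta^{(d+1)/2}}{r^{(d-1)/2}}\;\ee^{-\omega(r/\delta)}
\qquad\text{for all }\delta>0 .
\end{equation}
For example, $\omega(t)=t/\log^{3/2}(\ee^2+t)$ is admissible and gives the rate stated in the abstract.

\begin{theorem}\label{th:example}
Let $d\ge3$ and let $\omega$ be an admissible weight.
\begin{enumerate}
\item[(i)] There are a sequence of unit-norm tight frames in $\R^d$ and a closed cone $Z$ with
$$\dim Z=\lfloor d/2\rfloor+1$$
such that, for each compact set $A\subset\Sp\setminus Z$, the estimate \eqref{eq:goal} holds with a single constant $C$ for all $x$ with $x/r\in A$.
\item[(ii)] There are a sequence of unit-norm tight frames in $\R^d$ and a cone $Z$, not necessarily closed, with
$$\dim Z\le\min\{3,d-1\}$$
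such that \eqref{eq:goal} holds for every $x\notin Z$, with $C$ depending on $x/r$.
\end{enumerate}
\end{theorem}

These frames depend only on $d$ and $\omega$, not on the signal or the step. The next theorem gives the lower bounds that hold for all frames.

\begin{theorem}\label{th:lower}
Let $d\ge3$ and let $(\F_m)$ be any sequence of unit-norm tight frames in $\R^d$.
\begin{enumerate}
\item[(i)] Let $Z$ be a cone. If $\E_\delta(u)=o(\delta^{(d+1)/2})$ as $\delta\to0$, uniformly for $u$ in each compact subset of $\Sp\setminus Z$, then $\dim Z\ge\lfloor d/2\rfloor+1$.
\item[(ii)] There is $c_d>0$, depending only on $d$, such that the signals $x\ne0$ with
$$
\limsup_{\delta\to0}\frac{r^{(d-1)/2}}{\delta^{(d+1)/2}}\,\E_\delta(x)\ge c_d
$$
form a cone of dimension at least $2$.
\item[(iii)] If the weight $\omega$ is not admissible, then \eqref{eq:goal} fails for every $x\neq0$ and every $C$.
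\end{enumerate}
\end{theorem}

Thus the class of rates in Theorem \ref{th:example} is optimal, and so is the dimension in part (i). The dimension in part (ii) is optimal for $d=3$. For $d\ge4$ the optimal value in (ii) lies between $2$ and $3$, and we do not determine it.

Our frames are sampled from a singular measure on the sphere. We build it by repeatedly replacing small pieces of great spheres by many smaller pieces orthogonal to them. This resembles the Venetian blind constructions of geometric measure theory (see \cite{Fa}), although our aim is to control the Fourier transform. We also use Ingham's infinite convolutions \cite{In}, the Fourier expansion of the rounding error as in \cite{ZX}, and its classical M\"obius inversion \cite{Da}. The principle that Fourier decay along a subspace forces a measure to have large dimension is known; see Ayoush and Wojciechowski \cite{AW}. For Theorem \ref{th:lower}(i) we combine it with the fact that the exceptional cone must carry the limiting distribution of the frame vectors.

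Section 2 collects notation and standard facts. Theorem \ref{th:example} is proved in Section 3 and Theorem \ref{th:lower} in Section 4.

\section{Preliminaries}

\noindent{\bf The normalized error.}
Set $s:=(d-1)/2$ and $\Phi(\xi):=\|\xi\|^s\E_1(\xi)$. By scaling,
$$
\E_\delta(x)=\Phi(x/\delta)\,\frac{\delta^{(d+1)/2}}{r^{(d-1)/2}}.
$$
Hence \eqref{eq:goal} says that $\Phi(\xi)\le C\ee^{-\omega(\|\xi\|)}$ on the ray through $x$. Since $\E_1\le d/2$, the function $\Phi$ is bounded on bounded sets.

\medskip
\noindent{\bf The sawtooth function.}
Let $\Delta(t):=t-Q_1(t)$. For $t\notin\Z+\frac12$,
\begin{equation}\label{eq:saw}
\Delta(t)=\frac1\pi\sum_{k=1}^\infty\frac{(-1)^{k+1}}k\sin(2\pi kt),
\end{equation}
and the partial sums are uniformly bounded. For a finite measure $\mu$ on $\Sp$ put
$$
G_\mu(\xi):=\int\Delta(\ip{\xi,z})\,z\,d\mu(z).
$$
If $\mu_\F$ is the normalized counting measure of a unit-norm tight frame $\F$, then $E_1(\xi,\F)=d\|G_{\mu_\F}(\xi)\|$. If probability measures $\mu_m$ converge weakly to $\mu$, then
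\begin{equation}\label{eq:weak}
G_{\mu_m}(\xi)\to G_\mu(\xi)\quad\text{whenever}\quad
\mu\{z:\ip{\xi,z}\in\Z+\tfrac12\}=0 .
\end{equation}

\medskip
\noindent{\bf Hausdorff measure.}
Let $A\subset\Sp$, and let $\mathcal H^k$ be $k$-dimensional Hausdorff measure. We need two standard facts (see \cite{Ma}).
\begin{enumerate}
\item[(H1)] If $\mathcal H^k(A)>0$, the cone generated by $A$ has dimension at least $k+1$. Indeed, it contains a bi-Lipschitz copy of $A\times[1,2]$.
\item[(H2)] If $1\le n\le d/2$ and $\mathcal H^n(A)=0$, some $n$-dimensional subspace misses $A$. Indeed, a random $n$-dimensional subspace meets a ball of radius $\rho\le1$ centered on $\Sp$ with probability at most $C_d\rho^{d-n}\le C_d\rho^n$.
\end{enumerate}

\medskip
\noindent{\bf The logarithmic integral.}

\begin{theorem}[see {\cite[Chapter III]{Ko}}]\label{th:log}
If $f\not\equiv0$ is entire of exponential type and bounded on $\R$, then
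$\int_\R(1+t^2)^{-1}\log|f(t)|\,dt>-\infty$.
\end{theorem}

\section{Proof of Theorem \ref{th:example}}

Fix an admissible weight $\omega$. The weights
$$
\omega_1(t):=\omega(t)+d\log(1+t),\qquad \Omega(t):=2\omega_1(2t)
$$
are also admissible. For a finite measure $\nu$ on $\Sp$ set
$$
T\nu(\xi):=\int(1,z)\,\ee^{2\pi i\ip{\xi,z}}\,d\nu(z)\in\mathbb C^{1+d}.
$$
Let $P_W$ denote orthogonal projection onto a subspace $W$. The closed cone
$$
K(W,\rho):=\{\xi\in\R^d:\|P_W\xi\|\le3\rho\|\xi\|\}
$$
consists of the vectors that make a small angle with $W^\perp$. Our first lemma gives measures whose transforms decay quickly outside it.

\begin{lemma}\label{le:piece}
Let $W$ have an orthonormal basis $f_1,\dots,f_q$, where $1\le q<d$. Let $0<\rho\le1/4$ and $\tau:=\rho/\sqrt q$. There are a smooth probability density $g$ supported in $[\tau/2,\tau]$ and a constant $C$ with the following property. Let $w=\sum_lw_lf_l$, where the $w_l$ are independent with density $g$. For a unit vector $p\perp W$, let $\nu_p$ be the distribution of
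$$
z=\sqrt{1-\|w\|^2}\,p+w\in\Sp .
$$
Then $\|T\nu_p(\xi)\|\le C\ee^{-\Omega(\|\xi\|)}$ for all such $p$ and all $\xi\notin K(W,\rho)$.
\end{lemma}

\begin{proof}
For integers $j>\Omega(1)$ let $\lambda_j:=\min\{t:\Omega(t)\ge j\}$. Then
$$
\sum_j\frac1{\lambda_j}=\int_1^\infty\frac{\#\{j:\lambda_j\le t\}}{t^2}\,dt
\le\int_1^\infty\frac{\Omega(t)}{t^2}\,dt<\infty .
$$
Put $a_j:=1/(\tau\lambda_j)$, and choose an integer $j_0>\Omega(1)$ with $\sum_{j>j_0}a_j\le\tau/8$. Let $g$ be the convolution of a smooth probability density supported in $[5\tau/8,7\tau/8]$ with the uniform distributions on all the intervals $[-a_j,a_j]$, $j>j_0$. The derivative of the uniform density on $[-a,a]$ is a measure of total variation $1/a$. Therefore
\begin{equation}\label{eq:gk}
\|g^{(k)}\|_{L^1}\le\prod_{j=j_0+1}^{j_0+k}\tau\lambda_j\qquad(k\ge0).
\end{equation}

Let $\xi\notin K(W,\rho)$ and $R:=\|\xi\|$. For some $l$, the number $b:=\ip{\xi,f_l}$ satisfies $|b|>3\tau R$. Freeze the other coordinates of $w$. As a function of $\zeta=w_l$, the integrand in $T\nu_p(\xi)$ is
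$$
F(\zeta)=(1,z(\zeta))\exp\Big(2\pi i\big(\ip{\xi,p}\sqrt{\beta-\zeta^2}+b\zeta+\theta\big)\Big),
$$
where $15/16\le\beta\le1$ and $\theta\in\R$. It is holomorphic near the disc $|\zeta|\le\tau$. On this disc $\|(1,z(\zeta))\|\le2$, and the derivative of $\sqrt{\beta-\zeta^2}$ has modulus at most $2\tau$. Thus $|\im\sqrt{\beta-\zeta^2}|\le2\tau|\im\zeta|$, and
$$
\|F(\zeta)\|\le2\ee^{-2\pi\tau R|\im\zeta|}\qquad(|\zeta|\le\tau,\ b\im\zeta\ge0).
$$
Let $\zeta_0:=i\tau\operatorname{sgn}b$. For $k\ge1$, the function
$$
F_k(t):=\int_{\zeta_0}^t\frac{(t-\zeta)^{k-1}}{(k-1)!}F(\zeta)\,d\zeta,\qquad 0\le t\le\tau,
$$
satisfies $F_k^{(k)}=F$. On the segment from $\zeta_0$ to $t$ we have $|\im\zeta|\ge|t-\zeta|/\sqrt2$. Since $\sqrt2\,\pi>4$,
$$
\|F_k(t)\|\le2\int_0^\infty\frac{v^{k-1}}{(k-1)!}\ee^{-4\tau Rv}\,dv=2(4\tau R)^{-k}.
$$
Integrating by parts $k$ times and using \eqref{eq:gk}, we get
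$$
\Big\|\int F(t)g(t)\,dt\Big\|\le2\prod_{j=j_0+1}^{j_0+k}\frac{\lambda_j}{4R},
$$
which also holds for $k=0$. Take $k=\max\{0,\lfloor\Omega(R)\rfloor-j_0\}$. Every $\lambda_j$ in the product is then at most $R$, so the right side is at most $2\ee^{j_0+1}\ee^{-\Omega(R)}$. Integration over the frozen coordinates completes the proof.
\end{proof}

A positive multiple of $\nu_p$ will be called a \emph{piece} of \emph{type} $(W,\rho)$ with \emph{center} $p$. Its support lies in $\R p\oplus W$, is within distance $2\rho$ of $p$, and has no isolated points. The basis of $W$ may be chosen freely, except that for $W=\R X$ with a specified unit vector $X$ we take $f_1=X$.

\begin{lemma}\label{le:replace}
Let $\nu$ be a piece of type $(W,\rho)$ with center $p$. Let $W'\ne\{0\}$ be a subspace orthogonal to $\R p\oplus W$, and let $\varepsilon>0$. For every sufficiently small $\rho'>0$ there is a finite sum $\nu'$ of pieces of type $(W',\rho')$, with centers in $\supp\nu$ and with the same total mass as $\nu$, such that
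$$
\|T\nu'(\xi)-T\nu(\xi)\|\le\varepsilon\,\ee^{-\omega_1(\|\xi\|)}
\qquad\text{for }\xi\notin K(W,\rho)\cup K(W',\rho').
$$
This remains true if the centers are moved sufficiently little within $\supp\nu$.
\end{lemma}

\begin{proof}
For $y\in\supp\nu$ let $\nu'_y$ be the measure given by Lemma \ref{le:piece} for $(W',\rho')$ and center $y$. Let $\gamma$ be the distribution of the corresponding vector $w\in W'$, and put $\tilde\nu:=\int\nu'_y\,d\nu(y)$. With $c=\sqrt{1-\|w\|^2}\in[\frac12,1]$,
$$
T\tilde\nu(\xi)=\int\ee^{2\pi i\ip{\xi,w}}\int(1,cy+w)\,\ee^{2\pi i\ip{c\xi,y}}\,d\nu(y)\,d\gamma(w).
$$
The inner integral has norm at most $2\|T\nu(c\xi)\|$. Hence, outside $K(W,\rho)$, both $\|T\nu(\xi)\|$ and $\|T\tilde\nu(\xi)\|$ are at most $C\ee^{-2\omega_1(\|\xi\|)}$, where $C$ does not depend on $\rho'$. It follows that
\begin{equation}\label{eq:half}
\|T\tilde\nu(\xi)-T\nu(\xi)\|\le\tfrac\varepsilon2\,\ee^{-\omega_1(\|\xi\|)},\qquad\xi\notin K(W,\rho),
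\end{equation}
as soon as $\|\xi\|\ge R_0$, where $R_0$ does not depend on $\rho'$. On the ball $\|\xi\|\le R_0$ we have $T\tilde\nu\to T\nu$ uniformly as $\rho'\to0$. So \eqref{eq:half} holds without restriction on $\|\xi\|$ for all small $\rho'$.

Fix such a $\rho'$. Partition $\supp\nu$ into finitely many Borel sets $A_l$ of diameter at most $h$. Choose any $y_l\in\supp\nu$ within distance $h$ of $A_l$, and put $\nu':=\sum_l\nu(A_l)\nu'_{y_l}$, omitting zero terms. By Lemma \ref{le:piece}, outside $K(W',\rho')$ both $\|T\nu'(\xi)\|$ and $\|T\tilde\nu(\xi)\|$ are at most $C'\ee^{-2\omega_1(\|\xi\|)}$, where $C'$ does not depend on the $A_l$ or the $y_l$. Also $T\nu'\to T\tilde\nu$ on bounded sets as $h\to0$, uniformly in $\xi$ and in these choices. As above, for small $h$ we obtain $\|T\nu'(\xi)-T\tilde\nu(\xi)\|\le\frac\varepsilon2\ee^{-\omega_1(\|\xi\|)}$ outside $K(W',\rho')$. Taking $y_l\in A_l$ leaves room to move each center by $h$.
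\end{proof}

We iterate this lemma to obtain a \emph{tree of pieces}. Generation $0$ is one piece of mass $1$, with $\rho_0=1/16$. Suppose that generation $k$ consists of $M_k$ pieces. For each of them we choose a subspace $W'$ and apply Lemma \ref{le:replace}, with $\varepsilon$ equal to $2^{-k}$ times the mass of the piece. The resulting pieces are its \emph{children}. We use a common value $\rho'=\rho_{k+1}$, which may be as small as we wish, and we always require
\begin{equation}\label{eq:rho}
\rho_{k+1}\le\min\{\rho_k/2,\ M_k^{-k}\}.
\end{equation}
Let $Z_k$ be the union of the cones $K(W,\rho_k)$ over the types in generation $k$. Let $\mathcal G$ be the group of signed permutation matrices, and set
$$
Z_k^*:=\bigcup_{U\in\mathcal G}\bigcup_{j\ge k}UZ_j,\qquad
Z:=\bigcap_kZ_k^*=\bigcup_{U\in\mathcal G}U\big(\limsup_{k\to\infty}Z_k\big).
$$

\begin{lemma}\label{le:tree}
For every tree of pieces the following hold.
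\begin{enumerate}
\item[(a)] There are a sequence of unit-norm tight frames and constants $C_k$ such that $\Phi(\xi)\le C_k\ee^{-\omega(\|\xi\|)}$ for all $k$ and all $\xi\notin Z_k^*$.
\item[(b)] Let $I$ be a set of positive integers. If $\dim W^\perp\le q$ for all types in the generations $k\in I$, then the set of points lying in $Z_k$ for infinitely many $k\in I$ has dimension at most $q$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The sum $\mu_k$ of the pieces in generation $k$ is a probability measure. Let $\mu$ be a weak limit point of $(\mu_k)$. Outside $Z_j\cup Z_{j+1}$ we have $\|T\mu_{j+1}(\xi)-T\mu_j(\xi)\|\le2^{-j}\ee^{-\omega_1(\|\xi\|)}$. Summing over $j\ge k$ and applying Lemma \ref{le:piece} to the pieces of $\mu_k$ gives
$$
\|T\mu(\xi)\|\le C_k'(1+\|\xi\|)^{-d}\ee^{-\omega(\|\xi\|)},\qquad\xi\notin\bigcup_{j\ge k}Z_j .
$$
For such a $\xi$, the estimate applies to all nonzero real multiples of $\xi$. The image of $\mu$ under $z\mapsto\ip{\xi,z}$ therefore has an integrable Fourier transform, and hence no atoms. We may thus integrate \eqref{eq:saw} term by term, obtaining
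\begin{equation}\label{eq:G}
\|G_\mu(\xi)\|\le\sum_{l\ge1}\frac{\|T\mu(l\xi)\|}{\pi l}\le C_k'\|\xi\|^{-d}\ee^{-\omega(\|\xi\|)} .
\end{equation}

Choose $z_1,z_2,\ldots\in\Sp$ whose empirical measures converge weakly to $\mu$. Almost every sequence of independent samples from $\mu$ will do. Put
$$
\F_m:=(Uz_j)_{U\in\mathcal G,\ 1\le j\le m}.
$$
For a unit vector $z$, the matrix $\sum_UUzz^TU^T$ is $|\mathcal G|/d$ times the identity, so $\F_m$ is a unit-norm tight frame. For $\xi\notin Z_k^*$, \eqref{eq:weak} gives
$$
\lim_{m\to\infty}E_1(\xi,\F_m)=\frac d{|\mathcal G|}\Big\|\sum_{U\in\mathcal G}UG_\mu(U^T\xi)\Big\|.
$$
Now \eqref{eq:G} proves (a) for $\|\xi\|\ge1$. For $\|\xi\|\le1$ it suffices to enlarge $C_k$.

(b) The children of a piece share one type, so $Z_{k+1}$ is a union of at most $M_k$ cones $K(W,\rho_{k+1})$. If $k+1\in I$, its intersection with the unit ball is covered by $C_dM_k\rho_{k+1}^{-q}$ balls of radius $\rho_{k+1}$. By \eqref{eq:rho}, $\sum_kM_k\rho_{k+1}^\varepsilon<\infty$ for every $\varepsilon>0$. The set in question is therefore $\mathcal H^{q+\varepsilon}$-null for every $\varepsilon>0$.
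\end{proof}

It remains to choose the subspaces.

\begin{proof}[Proof of Theorem \ref{th:example}(i)]
Let $n=\lfloor d/2\rfloor$, and start with a piece for which $\dim W=n$. For a piece with center $p$ and subspace $W$, always take
$$W':=(\R p\oplus W)^\perp .$$
The dimension of the subspace alternates between $n$ and $d-1-n$, both of which are positive since $d\ge3$. Thus $\dim W^\perp\le n+1$ in every generation, and $\dim Z\le n+1$ by Lemma \ref{le:tree}(b).

We claim that $Z_{k+2}\subset Z_k$. Take a piece of type $(W,\rho_k)$ with center $p$, and one of its children. The child has subspace $W'$ and center $p'=\sqrt{1-\|w\|^2}\,p+w$, where $w\in W$ and $\|w\|\le\rho_k$. Its own children have the subspace $W''$ with $(W'')^\perp=\R p'\oplus W'$. Since $W'\perp W$, every $y\in(W'')^\perp$ satisfies $\|P_Wy\|\le\rho_k\|y\|$. Hence, for $\xi\in K(W'',\rho_{k+2})$,
$$
\|P_W\xi\|\le(\rho_k+3\rho_{k+2})\|\xi\|\le3\rho_k\|\xi\|,
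$$
which proves the claim.

The decreasing cones $Z_k^*=\bigcup_UU(Z_k\cup Z_{k+1})$ are therefore closed. So $Z$ is closed, and each compact subset of $\Sp\setminus Z$ misses some $Z_k^*$. Lemma \ref{le:tree}(a) gives the required estimate. Finally, $\dim Z\ge n+1$ by Theorem \ref{th:lower}(i), whose proof is independent of this section.
\end{proof}

For part (ii) we alternate between cones around three-dimensional subspaces and cones around hyperplanes. The normals of the hyperplanes are perturbed so that the second family adds nothing to $\limsup Z_k$.

\begin{proof}[Proof of Theorem \ref{th:example}(ii)]
For $d\le5$ this follows from (i), so let $d\ge6$. We call the pieces in even generations \emph{discs}, and those in odd generations \emph{arcs}. Put
$$
\kappa_k:=2^{-k-2},\qquad\ell_k:=\rho_{2k+1},\qquad
b_k:=\frac{(1,k,\dots,k^{d-1})}{\|(1,k,\dots,k^{d-1})\|}.
$$
By \eqref{eq:rho}, $\rho_{2k}\le\kappa_k/4$ and $\ell_k\le\kappa_k^2$.

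\smallskip
\emph{Step 1: the tree.} Each disc will carry a \emph{label}, which is a unit vector $X$ orthogonal to its center $p$ and to its subspace $W$. For the first disc take any orthonormal $p,X$ and $W=\{p,X\}^\perp$.

Let $D$ be a disc in generation $2k$ with center $p$ and label $X$. Let $P$ be the orthogonal projection onto $\{p,X\}^\perp$, and set
$$
Y:=Pb_k+2\kappa_kp .
$$
Then $Y\perp X$, $\|Y\|\le2$, and $\kappa_k\le\ip{Y,y}\le3\kappa_k$ for $y\in\supp D$. Replace $D$ by arcs of type $(\R X,\ell_k)$. Then replace the arc with center $y$ by discs of type $(\{y,X,Y\}^\perp,\rho_{2k+2})$. All the discs so obtained are the \emph{successors} of $D$.

A successor has center $p'=\sqrt{1-a^2}\,y+aX$ with $\ell_k/2\le a\le\ell_k$. Define its \emph{parameter} $t$ and its label $X'$ by
$$
t:=\frac{\ip{X,p'}}{\ip{Y,p'}}=\frac a{\sqrt{1-a^2}\,\ip{Y,y}},\qquad
X':=\frac{X-tY}{\|X-tY\|}.
$$
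The vector $X'$ is orthogonal to $p'$ and to $\{y,X,Y\}^\perp$, as required. Moreover,
\begin{equation}\label{eq:t}
\frac{\ell_k}{6\kappa_k}\le t\le\frac{2\ell_k}{\kappa_k},\qquad
1\le\|X-tY\|\le2,\qquad
\|X'-X\|\le\frac{4\ell_k}{\kappa_k}.
\end{equation}
On each arc, $t$ is strictly increasing in $a$. By the last assertion of Lemma \ref{le:replace} we can therefore give distinct successors of $D$ distinct parameters.

Let $\eta_k>0$ be a lower bound for all parameters in generation $2k+2$, and for all distances between the parameters of two successors of the same disc. In choosing the later radii we impose
\begin{equation}\label{eq:ell}
\ell_j/\kappa_j\le2^{-j}\kappa_k\eta_k\qquad\text{for all }k<j .
\end{equation}
This is possible because $\eta_0,\dots,\eta_{j-1}$ are known when $\ell_j$ is chosen.

By Lemma \ref{le:tree}(b), $\dim(\limsup Z_{2k})\le3$. In view of Lemma \ref{le:tree}(a), it suffices to prove that
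\begin{equation}\label{eq:incl}
\limsup_{k\to\infty}Z_{2k+1}\subset\limsup_{k\to\infty}Z_{2k}.
\end{equation}

\smallskip
\emph{Step 2: a branch.} Let $u$ be a unit vector in the left side of \eqref{eq:incl}. Call a disc in generation $2j$ \emph{marked} if its label $X$ satisfies $|\ip{u,X}|\le3\ell_j$. There are infinitely many marked discs. Each disc has finitely many successors, so there is a sequence $D_0,D_1,\ldots$ of discs, starting with the first disc, such that $D_{k+1}$ is a successor of $D_k$ and each $D_k$ has infinitely many marked descendants.

Let $p_k,X_k,P_k,Y_k$ be the data of $D_k$, and let $t_k$ be the parameter of $D_{k+1}$. By \eqref{eq:rho} and \eqref{eq:t}, the sequences $p_k,X_k,P_k$ converge, with error $O(2^{-k})$, to limits $p_\infty,X_\infty,P_\infty$. Here $P_\infty$ is the projection onto $\{p_\infty,X_\infty\}^\perp$.

Suppose that a successor of $D_k$, with parameter $t$ and label $X'$, is marked or has a marked descendant. By \eqref{eq:t} and \eqref{eq:ell},
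$$|\ip{u,X'}|\le4\sum_{j>k}\ell_j/\kappa_j\le4\kappa_k\eta_k,$$
and so
\begin{equation}\label{eq:marked}
|\ip{u,X_k}-t\ip{u,Y_k}|\le8\kappa_k\eta_k .
\end{equation}
This holds in particular for $t=t_k$. Since $\eta_k\le t_k\to0$, we get $u\perp X_\infty$.

\smallskip
\emph{Step 3: identification of $u$.} A marked disc either belongs to the branch $(D_k)$ or has a last ancestor in it. Since every $D_k$ has a marked descendant, one of the following cases occurs for infinitely many $k$.
\begin{itemize}
\item The disc $D_k$ is marked. Then $|\ip{u,X_k}|\le3\ell_k\le18\kappa_kt_k$, and \eqref{eq:marked} with $t=t_k\ge\eta_k$ gives $|\ip{u,Y_k}|\le26\kappa_k$.
\item A successor of $D_k$ other than $D_{k+1}$ is marked or has a marked descendant. Then \eqref{eq:marked} holds for two values of $t$ at least $\eta_k$ apart. Subtraction gives $|\ip{u,Y_k}|\le16\kappa_k$.
\end{itemize}
Now $\ip{u,Y_k}=\ip{P_ku,b_k}+2\kappa_k\ip{u,p_k}$. Hence $\ip{P_\infty u,b_k}=O(2^{-k})$ along an infinite sequence of $k$. The polynomial with coefficient vector $P_\infty u$ thus tends to zero along a sequence of integers tending to infinity, and must vanish identically. So $P_\infty u=0$. Together with $u\perp X_\infty$, this gives $u=\pm p_\infty$.

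Finally, let $W$ be the subspace of $D_k$, and let $y$ be the center of the arc between $D_k$ and $D_{k+1}$. Then $\|P_Wy\|\le\rho_{2k}$ and $\|p_\infty-y\|\le2\sum_{j>2k}\rho_j\le2\rho_{2k}$. Thus $u\in K(W,\rho_{2k})\subset Z_{2k}$ for every $k$, which proves \eqref{eq:incl}.
\end{proof}

\begin{remark}
The construction also gives information about finite frames. Take the $z_j$ in Lemma \ref{le:tree} to be independent samples from $\mu$, and fix $x\notin Z$. Then $x-\tilde x_{\F_m}$ is the average of $m$ independent, identically distributed vectors of norm at most $d\delta/2$. Hence
$$
\mathbb E\,E_\delta(x,\F_m)^2\le\frac{d^2\delta^2}{4m}+\E_\delta(x)^2 .
$$
With $N=m|\mathcal G|$, the white noise order $O(\delta^2/N)$ therefore holds for $\delta\le r$ and all $N\le\ee^{2\omega(r/\delta)}$. The constant depends on $d$, $\omega$ and $x/r$.
\end{remark}

\begin{remark}\label{re:mean}
The constant in \eqref{eq:goal} cannot be integrable over the directions. Let $\F$ be any unit-norm tight frame. Averaging $\ip{x-\tilde x_\F,u}$ over $x=ru$ gives
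$$
\int E_\delta(ru,\F)\,d\sigma(u)\ge d\,\delta\,\Big|\int\Delta(rz_1/\delta)\,z_1\,d\sigma(z)\Big|,
$$
where $z_1$ is the first coordinate of $z$. The right side is the limiting error of asymptotically equidistributed frames. So the averaged and worst-case forms of the Wang--Xu conjecture follow from Theorem \ref{th:old}, as in \cite{WX} for $d=2$. Theorem \ref{th:example} concerns the pointwise form.
\end{remark}

\section{Proof of Theorem \ref{th:lower}}

The lemmas of this section hold for every $d\ge2$, and $C_d$ denotes constants depending only on $d$. Let $\mu^0$ be a weak limit point of $(\mu_{\F_m})$, and let $\mu$ be its even part, $\mu(A)=\frac12(\mu^0(A)+\mu^0(-A))$. Since the frames are tight,
\begin{equation}\label{eq:iso}
\int\ip{u,z}^2\,d\mu(z)=\frac1d\qquad(u\in\Sp).
\end{equation}
For fixed $u\in\Sp$, the set $\{z:R\ip{u,z}\in\Z+\frac12\}$ is $\mu^0$-null for all but countably many $R>0$. Outside this set $\Delta(R\ip{u,z})z$ is even in $z$. Hence \eqref{eq:weak} gives
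\begin{equation}\label{eq:GPhi}
dR^s\|G_\mu(Ru)\|\le\Phi(Ru)\qquad\text{for almost every }R>0.
\end{equation}
Define the continuous odd function
$$
H(\xi):=\int\sin(2\pi\ip{\xi,z})\,z\,d\mu(z)=-i\int\ee^{2\pi i\ip{\xi,z}}z\,d\mu(z).
$$
We first show that a small PCM error forces $H$ to be small, despite possible cancellation between the terms of \eqref{eq:saw}.

\begin{lemma}\label{le:mobius}
For $u\in\Sp$ and $R>0$ we have $R^s\|H(Ru)\|\le C_d\sup_{t\ge R}\Phi(tu)$.
\end{lemma}

\begin{proof}
Denote the supremum by $M$, and assume that it is finite. Let $\psi$ be a smooth probability density with compact support in $(R,\infty)$, and put
$$
\varphi(t):=\int\sin(2\pi yt)\psi(y)\,dy,\qquad\Psi(t):=\int\Delta(yt)\psi(y)\,dy .
$$
The function $\varphi$ is odd and rapidly decreasing. Since $|\Delta(t)|\le|t|$ and $\Delta$ has a bounded primitive, $|\Psi(t)|\le C_\psi\min\{|t|,|t|^{-1}\}$. Consequently
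\begin{equation}\label{eq:dom}
\sup_{t\in\R}\ \sum_{j\ge1}|\Psi(jt)|/j<\infty .
\end{equation}
By \eqref{eq:saw},
$$
\pi\Psi(t)=\sum_{k\ge1}\frac{(-1)^{k+1}}k\varphi(kt)=\sum_{k\ge1}\frac{\varphi(kt)-\varphi(2kt)}k .
$$
Let $\mathsf m$ be the M\"obius function. The decay of $\varphi$ justifies M\"obius inversion, which gives $\varphi(t)-\varphi(2t)=\pi\sum_j\mathsf m(j)\Psi(jt)/j$. Telescoping, we obtain
$$
\varphi(t)-\varphi(2^Lt)=\pi\sum_{l=0}^{L-1}\sum_{j\ge1}\frac{\mathsf m(j)}j\Psi(2^ljt).
$$
Put $t=\ip{u,z}$, multiply by $z$, and integrate with respect to $\mu$. By \eqref{eq:dom} this can be done term by term. For $a\ge1$, \eqref{eq:GPhi} shows that
$$
\Big\|\int\Psi(a\ip{u,z})\,z\,d\mu(z)\Big\|=\Big\|\int G_\mu(ayu)\psi(y)\,dy\Big\|\le\frac M{d\,(aR)^s}.
$$
As $L\to\infty$, $\varphi(2^Lt)$ tends to zero boundedly for every $t$, including $t=0$. Therefore
$$
\Big\|\int H(yu)\psi(y)\,dy\Big\|\le\frac{\pi M}{dR^s}\sum_{l\ge0}2^{-ls}\sum_{j\ge1}j^{-1-s}.
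$$
The lemma follows by letting $\psi$ concentrate at $R$.
\end{proof}

The next lemma shows that the order $\delta^{(d+1)/2}$ persists in most of the directions where the frame vectors accumulate.

\begin{lemma}\label{le:density}
There is $c_d>0$, depending only on $d$, such that the set
$$
\Sigma:=\Big\{u\in\Sp:\limsup_{R\to\infty}\Phi(Ru)\ge c_d\Big\}
$$
contains a compact set $A$ with $\mu(A)>1-1/d$.
\end{lemma}

\begin{proof}
Let $\Theta(u):=\limsup_{j\to\infty}j^{d-1}\mu(B(u,1/j))$, where $B$ denotes a closed ball. We claim that
\begin{equation}\label{eq:theta}
\Theta(u)\le C_d\limsup_{R\to\infty}\Phi(Ru)\qquad(u\in\Sp).
\end{equation}
We may assume that the right side is finite. By Lemma \ref{le:mobius}, $R^s\|H(Ru)\|$ is then bounded on $(0,\infty)$.

Fix a real $\chi\in C_c^\infty((-2,1))$ which is nonnegative on $(-2,0]$, equals $1$ on $[-1,0]$, and has vanishing moments of orders $0,\dots,d$. The last condition is arranged by modifying $\chi$ on $(0,1)$. It ensures that $\hat\chi(y)=\int\chi(t)\ee^{-2\pi iyt}dt$ satisfies $\int|\hat\chi(y)||y|^{-s}dy<\infty$. A unit vector $z$ lies in $B(u,\sqrt{2h})$ exactly when $\ip{u,z}\ge1-h$. Since always $\ip{u,z}\le1$, Fourier inversion gives, for $0<h<1/2$,
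$$
\tfrac12\mu\big(B(u,\sqrt{2h})\big)\le\int\chi\Big(\frac{\ip{u,z}-1}h\Big)\ip{u,z}\,d\mu(z)
\le\int|\hat\chi(y)|\,\|H(yu/h)\|\,dy .
$$
Divide by $h^s$ and let $h\to0$. The last integrand is then dominated by a multiple of $|\hat\chi(y)||y|^{-s}$, so Fatou's lemma and Lemma \ref{le:mobius} yield \eqref{eq:theta}.

For $\varepsilon>0$, the set $\{\Theta<\varepsilon\}$ is contained in the increasing union of the sets
$$
A_J:=\{u\in\Sp:\mu(B(u,1/j))\le\varepsilon j^{1-d}\text{ for all }j\ge J\}.
$$
Each $A_J$ is covered by at most $C_dJ^{d-1}$ balls of radius $1/J$ with centers in $A_J$. Hence $\mu\{\Theta<\varepsilon\}\le C_d\varepsilon$. Choose $\varepsilon=\varepsilon(d)$ so that this bound is less than $1/d$. The lemma follows from \eqref{eq:theta} and the inner regularity of $\mu$.
\end{proof}

\begin{lemma}\label{le:proj}
If $H$ is square integrable on a subspace $V$ of dimension $k\ge1$, then $\mathcal H^k(\Sigma)>0$.
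\end{lemma}

\begin{proof}
Let $\mu_V$ be the image of $\mu$ under $P_V$. On $V$, the Fourier transform of the vector measure $y\,d\mu_V(y)$ is $-iP_VH$. By Plancherel's theorem this measure has a density, so $\mu_V$ is absolutely continuous on $V\setminus\{0\}$.

By \eqref{eq:iso}, $\mu(\Sp\setminus V^\perp)\ge1/d$. The set $A$ of Lemma \ref{le:density} therefore satisfies $\mu(A\setminus V^\perp)>0$. Thus $P_VA$ has positive Lebesgue measure in $V$, and $\mathcal H^k(A)>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
(i) Let $n=\lfloor d/2\rfloor$. By (H1), it is enough to show that $\mathcal H^n(Z\cap\Sp)>0$. Suppose otherwise. By (H2), some $n$-dimensional subspace $V$ misses $Z\cap\Sp$. The hypothesis, applied to the compact set $V\cap\Sp$, shows that $\Phi$ is bounded on $V$. By Lemma \ref{le:mobius} and the trivial bound $\|H\|\le1$,
$$\|H(\xi)\|\le C(1+\|\xi\|)^{-s}\qquad(\xi\in V).$$
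For $d\ge3$ we have $2s=d-1>n$, so $H$ is square integrable on $V$. Lemma \ref{le:proj} gives $\mathcal H^n(\Sigma)>0$. But the hypothesis also implies $\Sigma\subset Z\cap\Sp$, a contradiction.

(ii) The set in question is the cone generated by $\Sigma$. If $\Sigma=\Sp$, there is nothing to prove. Otherwise $\Phi$ is bounded on some ray. Since $H$ is odd and $2s>1$, Lemma \ref{le:mobius} shows that $H$ is square integrable on the line containing this ray. Lemma \ref{le:proj} gives $\mathcal H^1(\Sigma)>0$, and (H1) applies.

(iii) Suppose that \eqref{eq:goal} holds for a weight $\omega$ and some $x=ru\ne0$. The function
$$
f(R):=\ip{H(Ru),u}=\int\sin(2\pi R\ip{u,z})\ip{u,z}\,d\mu(z)
$$
is entire of exponential type and bounded on $\R$. By \eqref{eq:iso}, $f'(0)=2\pi/d\ne0$. Since $\omega$ is nondecreasing, Lemma \ref{le:mobius} gives $|f(R)|\le C\ee^{-\omega(R)}$ for $R\ge1$. Theorem \ref{th:log} now shows that $\omega$ is admissible.
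\end{proof}

\begin{remark}
In the plane, the exponent $3/2$ cannot be improved at almost every signal. Indeed, let $d=2$, and suppose that $\E_\delta(x)=O(\delta^{3/2+\varepsilon})$ for one $x\ne0$ and some $\varepsilon>0$. By Lemma \ref{le:mobius}, $H$ is square integrable on $\R x$. By Lemma \ref{le:proj}, $\Sigma$ then has positive length in the circle.
\end{remark}

\begin{thebibliography}{99}

\bibitem{AW} R. Ayoush and M. Wojciechowski, Microlocal approach to the Hausdorff dimension of measures, arXiv:2004.01626.

\bibitem{Da} H. Davenport, On some infinite series involving arithmetical functions, \emph{Quart. J. Math.} 8 (1937), 8--13.

\bibitem{Fa} K. J. Falconer, Sets with prescribed projections and Nikodym sets, \emph{Proc. London Math. Soc.} (3) 53 (1986), 48--64.

\bibitem{GVT} V. K. Goyal, M. Vetterli and N. T. Thao, Quantized overcomplete expansions in $\R^N$: analysis, synthesis, and algorithms, \emph{IEEE Trans. Inform. Theory} 44 (1998), 16--31.

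\bibitem{In} A. E. Ingham, A note on Fourier transforms, \emph{J. London Math. Soc.} 9 (1934), 29--32.

\bibitem{JWW} D. Jimenez, L. Wang and Y. Wang, White noise hypothesis for uniform quantization errors, \emph{SIAM J. Math. Anal.} 38 (2007), 2042--2056.

\bibitem{Ko} P. Koosis, \emph{The Logarithmic Integral I}, Cambridge University Press, 1988.

\bibitem{Ma} P. Mattila, \emph{Geometry of Sets and Measures in Euclidean Spaces}, Cambridge University Press, 1995.

\bibitem{MY} K. Melnykova and \"O. Y\i lmaz, Memoryless scalar quantization for random frames, arXiv:1804.02839.

\bibitem{WX} Y. Wang and Z. Xu, The performance of PCM quantization under tight frame representations, arXiv:1103.3846.

\bibitem{ZX} H. Zhou and Z. Xu, The lower bound of the PCM quantization error in high dimension, arXiv:1403.4311.

\end{thebibliography}
\end{document}
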